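\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[algo2e,ruled]{algorithm2e}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\xs}{x^\star}
\newcommand{\Fs}{F^\star}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Est}{Est}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Subexponential Global Minimization by Randomized Newton Methods under a Frobenius-Lipschitz Hessian}
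\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Xiao and Zhang analyzed a subsampled cubic regularized Newton method under the assumption that the Hessian is Lipschitz in the Frobenius norm rather than the spectral norm. We show that this assumption also removes the exponential dependence on the dimension from \emph{global} minimization. Let $\rho$ be the Lipschitz constant on $\R^d$, let $R$ bound the distance to a global minimizer, and put $\kappa=\rho R^3/\epsilon$. When $1\ll\kappa\ll\sqrt d$, the number of oracle calls that a randomized method needs to come within $\epsilon$ of the global minimum is
\[
\exp\Bigl(\bigl(\tfrac1{12}+o(1)\bigr)\,\kappa\sqrt d\Bigr).
\]
Under the spectral norm it is $\exp(\Theta(d\log\kappa))$. The lower bound holds with derivatives of all orders. The upper bound, including the constant $1/12$, is attained by independent restarts of a polynomial-time method. For every $d$ and every $\kappa$ above an absolute constant, the logarithm of the complexity is $\Theta(d\log(1+\kappa/\sqrt d))$. This order is attained by a regularized Newton method that evaluates its gradients at randomly displaced points. The analysis rests on 2nd and 4th moment bounds for derivatives at Gaussian points.

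\paragraph{Keywords:} global optimization, regularized Newton method, Frobenius norm, randomized algorithm, oracle complexity, curse of dimensionality.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many tasks in statistics and machine learning take the form
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}~F(x):=\frac1N\sum_{i=1}^N f_i(x),
\end{equation}
with smooth functions $f_i$ that need not be convex. A standard tool is the cubic regularization (CR) method of Nesterov and Polyak \cite{NP}. If the Hessian is $\rho$-Lipschitz, a CR step moves from $x$ to $x+\xi$, where
\begin{equation}\label{eq:CR}
\xi\in\argmin_{\xi}\Bigl\{\xi^T\nabla F(x)+\frac12\xi^T\nabla^2F(x)\xi+\frac\rho6\|\xi\|^3\Bigr\}.
\end{equation}
Repeating this step leads to an approximate local solution.

Zhang, Xiao and Zhang \cite{ZXZ} developed a variance-reduced CR method for \eqref{eq:prob} that uses $\cO(N^{2/3})$ Hessian samples per iteration on average. Their hypotheses depart from the usual ones in one respect. They require each $f_i$, and hence $F$, to satisfy
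\begin{equation}\label{eq:frob}
\bigl\|\nabla^2F(x)-\nabla^2F(y)\bigr\|_F\le\rho\|x-y\|,\qquad x,y\in\R^d,
\end{equation}
with the Frobenius norm on the left. We call a $C^2$ function with this property \emph{$\rho$-Frobenius-smooth}. Their reason is technical: this norm comes from an inner product, which gives moment bounds free of $\log d$. They note that $\rho$ can exceed the spectral constant by a factor of up to $\sqrt d$, but that the two are close when the Hessians have low rank. Indeed, the two constants coincide for a ridge function $\phi(a^Tx)$ and for a separable function $\sum_j\phi_j(x_j)$, and adding a quadratic changes neither.

Under the spectral condition one settles for local solutions because global ones cost $e^{\Omega(d)}$ oracle calls. We ask whether this is still so under \eqref{eq:frob}.

Suppose that $F$ has a global minimizer $\xs$ within distance $R$ of a given point $x^0$, and write $\Fs=F(\xs)$. We call $x$ an \emph{$\epsilon$-global solution} if $F(x)\le\Fs+\epsilon$. An oracle call at any $x\in\R^d$ returns $F(x)$, $\nabla F(x)$ and $\nabla^2F(x)$, which for \eqref{eq:prob} takes one pass over the data. By rescaling, the difficulty of the problem depends only on $d$ and
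\[
\kappa=\rho R^3/\epsilon .
\]
Let $\cQ(d,\kappa)$ be the smallest positive integer $Q$ such that some randomized algorithm, on every such $F$, makes at most $Q$ calls and returns an $\epsilon$-global solution with probability at least $1/2$. We prove that
\begin{equation}\label{eq:main}
\log\cQ(d,\kappa)=\Bigl(\frac1{12}+o(1)\Bigr)\kappa\sqrt d
\qquad\text{as }\kappa\to\infty\text{ and }\kappa/\sqrt d\to0 .
\end{equation}
We first review earlier work and then describe the results in more detail.

\subsection{Related works}

The work on \eqref{eq:prob} that followed \cite{ZXZ} has sharpened the cost of local solutions. Recursive estimators lower the Hessian cost to $\widetilde\cO(N^{1/2})$ samples per iteration \cite{SZFR,ZG}. The optimal total number of second-order component queries for reaching $\|\nabla F(x)\|\le\epsilon$ is $\Theta(N+N^{3/4}\epsilon^{-3/2})$ \cite{Wu}. These results use the spectral norm and give no bound on $F(x)-\Fs$.

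For global solutions, the classical bounds come from covering and packing \cite{NY}. If $\kappa\ge1$, one can cover the ball of radius $R$ by $(3\kappa^{1/3})^d$ balls of radius $R\kappa^{-1/3}$ and take one CR step from each center. A branch-and-bound method based on cubic models is given in \cite{FGF}. Under the spectral condition, a bump of height $2\epsilon$ can be hidden in a ball of comparable radius, so covering is optimal up to a factor $e^{\cO(d)}$. To our knowledge, covering was also the best available bound under \eqref{eq:frob}; see Table~\ref{tab}. Exponential lower bounds are known for other classes of finite smoothness \cite{Krieg}. Subexponential bounds for uniform approximation are known when directional derivatives of every order are controlled \cite{Vybiral}.

\begin{table}[t]
\renewcommand{\arraystretch}{1.4}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Source & Norm & Range & Logarithm of oracle calls & Bound\\
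\hline
Covering, packing \cite{NY} & spectral & $\kappa\ge1$ & $\frac d3\log\kappa+\cO(d)$ & both\\
\hline
Covering & Frobenius & $\kappa\ge1$ & $\frac d3\log\kappa+\cO(d)$ & upper\\
\hline
This paper & Frobenius & $1\ll\kappa\ll\sqrt d$ & $(\frac1{12}+o(1))\kappa\sqrt d$ & both\\
\hline
This paper & Frobenius & $\kappa\ge\sqrt d$ & $\frac d3\log(\kappa/\sqrt d)+\cO(d)$ & both\\
\hline
\end{tabular}
\caption{Upper and lower bounds on the cost of an $\epsilon$-global solution when the Hessian is $\rho$-Lipschitz in the given norm. Here $\kappa=\rho R^3/\epsilon$.}
\label{tab}
\end{table}

The closest result in spirit is due to Barak, Kothari and Steurer \cite{BKS}. Given a subspace of $d\times d$ matrices that contains a rank-one matrix, they find a rank-one matrix close to that subspace in time $\exp(\widetilde\cO(\sqrt d))$. Their sum-of-squares algorithm exploits the rare event that a Gaussian vector is well correlated with a solution. Random contractions are used similarly in tensor decomposition \cite{MSS}, and small exponential tilts appear in the theory of low-complexity gradients \cite{Eldan}. We borrow this idea of a lucky Gaussian draw. Our objective, however, is a black box without polynomial structure.

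Several other ingredients are also known. Gaussian smoothing is standard in derivative-free optimization \cite{NS}, where conditions on the Hessian spectrum have been used to weaken the dependence on $d$ \cite{Yue}. Accumulating proximal terms is the recursive regularization of \cite{AZ}. Correcting a gradient by a Hessian-vector product appears in \cite{ZXG} and \cite[Section~3.2]{ZXZ}. Our 4th moment bound applies the Poincar\'e inequality to a matrix power, as in \cite{HT}.

\subsection{Contributions and outline}

The starting point is that, under \eqref{eq:frob}, the non-quadratic part of $F$ barely responds to isotropic noise. With $\rho$, $R$ and $\epsilon$ fixed, its gradient tolerates Gaussian noise of variance $t\asymp d^{-1/2}$ in every coordinate, although that noise has length of order $d^{1/4}$. Moreover, a draw from $\cN(x^0,tI)$ behaves like a draw from $\cN(\xs,tI)$ with probability about $\exp(-R^2/(2t))$. With probability $e^{-\cO(\sqrt d)}$, one therefore observes derivative information at the unknown minimizer.

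Section~\ref{sec:newton} turns this information into the location of a minimizer. The resulting Newton method halves its distance to a global minimizer of a regularized objective at each successful step. It needs no bound on the Hessian itself. Combined with restarts, it gives $\log\cQ=\cO(d\log(1+\kappa/\sqrt d))$.

Section~\ref{sec:sharp} determines the exponent. The lower bound hides a well inside a cone. The matching upper bound needs a second method. This method reuses one lucky draw in all of its iterations, averages gradients along segments that end at that draw, and removes their noise by thresholding Hessian eigenvalues. The constant $1/12$ arises in both bounds from the area under a parabola. Section~\ref{sec:disc} discusses limitations, and the appendices prove the technical lemmas.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $Z\sim\cN(0,I_d)$, and $\|Y\|_{L^2}=(\E\|Y\|^2)^{1/2}$ for a random scalar or vector $Y$. The letter $C$ denotes an absolute constant that may change between occurrences. For a symmetric matrix $X$, we obtain $[X]_+$ by setting its negative eigenvalues to zero. This is the positive semidefinite matrix nearest to $X$ in Frobenius norm.

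\section{A Newton method with randomly displaced gradients}\label{sec:newton}

We state the method, bound its probability of success, and then count the oracle calls needed to make that probability constant.

Algorithm~\ref{alg:newton} has $K=\cO(\log(2+\kappa))$ stages. Stage $k$ evaluates the Hessian at the current point $x^k$ and the gradient at a random point $x^k+z^k$. It corrects the gradient for the displacement, takes a regularized Newton step, and adds a proximal term to the objective. The last stage is followed by one CR step.

\begin{algorithm2e}[t]
\DontPrintSemicolon
\caption{Regularized Newton method with randomly displaced gradients.}
\label{alg:newton}
\textit{Input:} objective $F$, initial point $x^0$, constant $\rho$, radius $R$, tolerance $\epsilon$.\;
Set $\mu=\epsilon/R^2$, $K=\max\{0,\lceil\log_8\kappa\rceil\}$ and $F^0=F$.\;
\For{$k=0,\dots,K-1$}{
Set $r_k=2^{-k}R$ and $t_k=\mu r_k/(70\rho\sqrt d)$. Draw $z^k\sim\cN(0,t_kI)$.\;
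$H^k=[\nabla^2F^k(x^k)]_+$ and $g^k=\nabla F^k(x^k+z^k)-H^kz^k$.\;
$x^{k+1}=x^k-(H^k+\mu I)^{-1}g^k$.\;
$F^{k+1}(x)=F^k(x)+\frac\mu2\|x-x^k\|^2$.\;
}
\textit{Output:} the result of one CR step \eqref{eq:CR} for $F^K$ from $x^K$.
\end{algorithm2e}

\subsection{Convergence analysis}

All upper bounds in this paper use only the following hypothesis.

\begin{assumption}\label{ass}
The function $F$ is $\rho$-Frobenius-smooth on $\R^d$ and has a global minimizer $\xs$ with $\|\xs-x^0\|\le R$.
\end{assumption}

For a $\rho$-Frobenius-smooth function $h$, define
\[
h_t(x)=\E\,h(x+\sqrt tZ).
\]
Then $h_t$ is again $\rho$-Frobenius-smooth, it is $C^\infty$ when $t>0$, and $(h_t)_{t'}=h_{t+t'}$. The first lemma measures the effect of noise on the gradient. It is proved in Appendix~\ref{app:grad}.

\begin{lemma}\label{lem:grad}
If $h$ is $\rho$-Frobenius-smooth, then for all $x\in\R^d$ and $t\ge0$,
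\begin{align}
\|\nabla h_t(x)-\nabla h(x)\|&\le\tfrac12\rho\sqrt d\,t,\label{eq:bias}\\
\E\bigl\|\nabla h(x+\sqrt tZ)-\nabla h(x)\bigr\|^2&\le\tfrac94\rho^2dt^2+2t\|\nabla^2h(x)\|_F^2.\label{eq:mse}
\end{align}
\end{lemma}

We will compare the true law $\PP$ of an algorithm with a \emph{planted} law $\PP^*$, under which its Gaussian draws are centered at points that the algorithm does not know. The following standard fact gives the price of this change.

\begin{lemma}\label{lem:kl}
If $\PP^*(\cA)\ge p>0$, then $\PP(\cA)\ge\exp\bigl(-(\KL(\PP^*\|\PP)+\log2)/p\bigr)$.
\end{lemma}

\begin{proof}
Apply the data processing inequality to the indicator of $\cA$. Since binary entropy is at most $\log2$, this gives $\KL(\PP^*\|\PP)\ge\PP^*(\cA)\log(1/\PP(\cA))-\log2$.
\end{proof}

Recall that $\KL(\cN(u,tI)\,\|\,\cN(u',tI))=\|u-u'\|^2/(2t)$. We can now analyze one stage.

\begin{lemma}\label{lem:stage}
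Let $\kappa\le\sqrt d$. Condition on the history before stage $k$, and suppose that $F^k$ has a global minimizer within $r_k$ of $x^k$. Then $\min F^{k+1}\le\min F^k+\mu r_k^2/2$. Moreover, with probability at least
\[
\tfrac14\exp\bigl(-70\cdot2^{-k}\kappa\sqrt d\bigr),
\]
the function $F^{k+1}$ has a global minimizer within $r_k/2$ of $x^{k+1}$.
\end{lemma}

\begin{proof}
Write $r=r_k$, $t=t_k$ and $H=H^k$, and let $\bar x$ be the given minimizer of $F^k$. Since $F^k$ is bounded below, $F^{k+1}$ has a global minimizer $x^k+\xi^\star$. Comparing it with $\bar x$ gives
\[
\min F^k+\frac\mu2\|\xi^\star\|^2\le\min F^{k+1}\le F^{k+1}(\bar x)\le\min F^k+\frac\mu2r^2 .
\]
This proves the first claim and shows that $\|\xi^\star\|\le r$.

Let $h(\xi)=F^k(x^k+\xi)-\frac12\xi^TH\xi$. This function is $\rho$-Frobenius-smooth, and $g^k=\nabla h(z^k)$. Since $\nabla^2F^k(\bar x)\succeq0$, the definition of $H$ yields
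\[
\|\nabla^2h(0)\|_F=\|\nabla^2F^k(x^k)-H\|_F\le\|\nabla^2F^k(x^k)-\nabla^2F^k(\bar x)\|_F\le\rho r .
\]
Hence $\|\nabla^2h(\xi^\star)\|_F\le2\rho r$. The condition $\nabla F^{k+1}(x^k+\xi^\star)=0$ reads $\xi^\star=-(H+\mu I)^{-1}\nabla h(\xi^\star)$. Subtracting this from the update and using $H\succeq0$, we get
\begin{equation}\label{eq:steperr}
\|x^{k+1}-(x^k+\xi^\star)\|\le\mu^{-1}\|\nabla h(z^k)-\nabla h(\xi^\star)\| .
\end{equation}

Under $\PP^*$, let $z^k\sim\cN(\xi^\star,tI)$. We have $\rho r/\mu=2^{-k}\kappa\le\sqrt d$, so \eqref{eq:mse} gives
\[
\E^*\|\nabla h(z^k)-\nabla h(\xi^\star)\|^2\le\frac94\rho^2dt^2+8\rho^2r^2t
\le\Bigl(\frac{9}{4\cdot70^2}+\frac8{70}\Bigr)\mu^2r^2\le\frac{\mu^2r^2}8 .
\]
By Markov's inequality, the right side of \eqref{eq:steperr} is at most $r/2$ with $\PP^*$-probability at least $1/2$. Finally, $\KL(\PP^*\|\PP)\le r^2/(2t)=35\cdot2^{-k}\kappa\sqrt d$, and Lemma~\ref{lem:kl} completes the proof.
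\end{proof}

\begin{theorem}[Success probability]\label{thm:newton}
Suppose that Assumption~\ref{ass} holds and $0<\kappa\le\sqrt d$. Then Algorithm~\ref{alg:newton} returns an $\epsilon$-global solution with probability at least $\exp(-142\kappa\sqrt d)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:stage} to the stages in turn. Since $4^K\le e^{2\kappa}$, all of them succeed with probability at least
\[
4^{-K}\exp(-140\kappa\sqrt d)\ge\exp(-142\kappa\sqrt d).
\]
On this event $F^K$ has a global minimizer $\bar x$ with $\|\bar x-x^K\|\le2^{-K}R$, and
\[
F^K(\bar x)\le\Fs+\frac\mu2\sum_{k\ge0}4^{-k}R^2=\Fs+\frac23\epsilon .
\]
Let $M(\xi)$ be the second-order Taylor polynomial of $F^K$ at $x^K$ plus $\frac\rho6\|\xi\|^3$. Taylor's theorem gives
\[
F^K(x^K+\xi)\le M(\xi)\le F^K(x^K+\xi)+\frac\rho3\|\xi\|^3 .
\]
The CR step minimizes $M$, so the output $\hat x$ satisfies
\[
F(\hat x)\le F^K(\hat x)\le M(\bar x-x^K)\le F^K(\bar x)+\frac\rho3\,8^{-K}R^3\le\Fs+\epsilon . \qedhere
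\]
\end{proof}

\subsection{Bounding the oracle complexity}

Suppose that one run of a method succeeds with probability at least $p$. Then the best of $\lceil1/p\rceil$ independent runs, chosen by function value, succeeds with probability at least $1-1/e$. This gives a bound at every accuracy.

\begin{theorem}\label{thm:upper}
For all $d\ge1$,
\[
\log\cQ(d,\kappa)\le
\begin{cases}
C\kappa\sqrt d, & 1\le\kappa\le\sqrt d,\\[2pt]
\frac d3\log(\kappa/\sqrt d)+Cd, & \kappa\ge\sqrt d .
\end{cases}
\]
\end{theorem}

\begin{proof}
A run of Algorithm~\ref{alg:newton}, together with the evaluation of its output, takes $2K+2$ calls. The first case therefore follows from Theorem~\ref{thm:newton}.

In the second case, put $r=R(\sqrt d/\kappa)^{1/3}\le R$. Draw the initial point uniformly from the ball of radius $2R$ about $x^0$. It lies within $r$ of $\xs$ with probability $(r/2R)^d$. Run Algorithm~\ref{alg:newton} from this point with radius $r$. Since $\rho r^3/\epsilon=\sqrt d$, the run takes $\cO(\log(2d))$ calls, and the overall success probability is at least $2^{-d}(\sqrt d/\kappa)^{d/3}e^{-142d}$.
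\end{proof}

\section{Analysis of the optimal exponent}\label{sec:sharp}

We now show that Theorem~\ref{thm:upper} has the right order, and we find the leading constant when $1\ll\kappa\ll\sqrt d$. Throughout this section and Appendices~\ref{app:cone}--\ref{app:est} we rescale so that
\[
x^0=0,\qquad\rho=R=1,\qquad\epsilon=1/\kappa\le1 .
\]
The closed unit ball is denoted by $\B$.

\subsection{The lower bound}

The hard functions vanish outside a cone with a hidden axis $u$. They are constructed in Appendix~\ref{app:cone}.

\begin{lemma}\label{lem:cone}
For every $\delta\in(0,1)$ there is $C_\delta\ge1$ with the following property. Let $C_\delta\le\kappa\le\sqrt d/C_\delta$, and define $\beta>0$ by $\beta^2=(1-\delta)\kappa/(6\sqrt d)$. For every unit vector $u$ there is a $1$-Frobenius-smooth $C^\infty$ function $F_u$ such that:
\begin{enumerate}
\item $F_u$ attains its global minimum at $u$, and $F_u(u)<-\epsilon$;
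\item the closed support of $F_u$ lies in the open cone $\{x:u^Tx>\beta\|x\|\}$;
\item $\nabla F_u$ is $1$-Lipschitz.
\end{enumerate}
\end{lemma}

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $C_0\ge2$ such that, for every $\delta\in(0,1)$,
\begin{align}
4\cQ(d,\kappa)&\ge\exp\Bigl(\frac{1-\delta}{12}\,\kappa\sqrt d\Bigr)&&\text{if }C_\delta\le\kappa\le\sqrt d/C_\delta,\label{eq:low1}\\
4\cQ(d,\kappa)&\ge\Bigl(\frac{\kappa}{C_0\sqrt d}\Bigr)^{d/3}&&\text{for all }\kappa\ge1.\label{eq:low2}
\end{align}
Both bounds remain true if the oracle returns derivatives of all orders and $\nabla F$ is also required to be $1$-Lipschitz.
\end{theorem}

\begin{proof}
Take an algorithm that makes at most $Q$ calls, and fix its random seed. Run it on the zero function. This produces at most $Q+1$ points, namely its queries and its output. If none of them lies in the support of $F_u$, then the run on $F_u$ is identical. Its output has value $0>F_u(u)+\epsilon$, so it fails.

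Let $u$ be uniform on the unit sphere. For a fixed $x$ and $0\le\beta<1$, the spherical cap bound \cite[Lemma~2.2]{Ball} gives $\PP(u^Tx>\beta\|x\|)\le e^{-d\beta^2/2}$. Taking a union bound and averaging over the seed, we see that success probability $1/2$ requires $(Q+1)e^{-d\beta^2/2}\ge1/2$. This proves \eqref{eq:low1}.

For \eqref{eq:low2}, fix a smooth $\psi:\R\to[0,1]$ with $\psi(0)=1$ and $\psi=0$ on $[1/2,\infty)$. For $c\in\B$, let
\[
F_c(x)=-2\epsilon\,\psi\bigl(\|x-c\|^2/r^2\bigr).
\]
The Hessian of $\psi(\|z\|^2)$ is $2\psi'I+4\psi''zz^T$. Since $\|I\|_F=\sqrt d$, the function $F_c$ is $(C_0\epsilon\sqrt d/r^3)$-Frobenius-smooth for a suitable $C_0\ge2$. Choose $r^3=C_0\sqrt d/\kappa$. We may assume $r\le1$, since otherwise \eqref{eq:low2} is trivial. Every point lies within $r$ of a point where $\nabla^2F_c$ vanishes, so $\|\nabla^2F_c\|\le1$. For $c$ uniform in $\B$, a fixed point lies in the support of $F_c$ with probability at most $r^d$. The same argument now gives $(Q+1)r^d\ge1/2$.
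\end{proof}

Taking $f_1=\dots=f_N=F$ shows that these instances satisfy both smoothness assumptions of \cite{ZXZ}.

\subsection{A method that attains the constant \texorpdfstring{$1/12$}{1/12}}

Split the objective as $F=q+g$, where
\[
q(x)=\nabla F(0)^Tx+\tfrac12x^T[\nabla^2F(0)]_+x
\]
is a known convex quadratic. The function $g$ is $1$-Frobenius-smooth. As in Lemma~\ref{lem:stage}, the condition $\nabla^2F(\xs)\succeq0$ implies
\begin{equation}\label{eq:g}
\nabla g(0)=0,\qquad\|\nabla^2g(x)\|_F\le1+\|x\| .
\end{equation}
Fix $0<\delta\le1/144$ and set
\begin{equation}\label{eq:par}
\begin{gathered}
\tau=\frac{6(1-5\delta)\epsilon}{\sqrt d},\qquad t_1=\frac\tau\delta,\qquad t_2=\delta\tau,\qquad\sigma^2=\frac\tau{\delta^7},\\
\mu=\frac\epsilon{\delta^5},\qquad a=\delta^5\epsilon,\qquad m=\lceil\delta^{-6}\rceil,\qquad n=\lceil10d^2/a^2\rceil .
\end{gathered}
\end{equation}
The basic step is the convex trust-region problem
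\[
T(w,v)=\argmin_{x\in\B}\Bigl\{v^Tx+q(x)+\frac\mu2\|x-w\|^2\Bigr\}.
\]
This is a proximal map applied to $w-v/\mu$, so
\begin{equation}\label{eq:T}
\|T(w,v)-T(w',v')\|\le\|w-w'\|+\|v-v'\|/\mu .
\end{equation}

\paragraph{An ideal iteration.}
The average of $\nabla g$ over the segment from $w$ to $\xs$ has inner product $g(w)-g(\xs)$ with $w-\xs$. It can therefore play the role that the gradient plays in convex optimization. We can only hope to obtain noisy copies of the two endpoints, with variance $t$ at $w$ and variance $\tau$ at $\xs$. Accordingly, define
\[
\theta_t(s)=(1-s)^2t+s^2\tau,\qquad
v_t(w)=\int_0^1\nabla g_{\theta_t(s)}\bigl((1-s)w+s\xs\bigr)\,ds .
\]
By \eqref{eq:bias}, the vector $v_t(w)$ differs from the unsmoothed average by at most $\frac12\sqrt d\int_0^1\theta_t(s)\,ds=\sqrt d\,(t+\tau)/6$. For $t=t_2$ this is at most $E:=(1-4\delta)\epsilon$. Hence
\begin{equation}\label{eq:star}
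v_{t_2}(w)^T(w-\xs)\ge g(w)-g(\xs)-E\|w-\xs\| .
\end{equation}
Applying \eqref{eq:bias} to $g_{\theta_{t_2}(s)}$ also gives
\begin{equation}\label{eq:coarse}
\|v_{t_1}(w)-v_{t_2}(w)\|\le\sqrt d\,t_1/6\le\epsilon/\delta .
\end{equation}

Let $w_0=0$, and choose $w_1,w_2,\ldots\in\B$ successively so that
\begin{equation}\label{eq:ideal}
w_{j+1}=T\bigl(w_j,v_{t_2}(w_{j+1})\bigr).
\end{equation}
Such points exist by Brouwer's fixed point theorem. This sequence is deterministic and is used only in the analysis.

\begin{lemma}\label{lem:ideal}
There is $J\in\{1,\dots,m\}$ such that
\[
F(w_J)\le\Fs+(1-3\delta)\epsilon\qquad\text{and}\qquad\sum_{j=0}^{J-1}\|w_{j+1}-w_j\|^2\le5 .
\]
\end{lemma}

\begin{proof}
Let $D_j=\|w_j-\xs\|$. The objective defining $T$ is $\mu$-strongly convex. Comparing its values at $w_{j+1}$ and $\xs$ and using \eqref{eq:star}, we obtain
\begin{equation}\label{eq:fejer}
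F(w_{j+1})-\Fs\le ED_{j+1}+\frac\mu2\bigl(D_j^2-D_{j+1}^2-\|w_{j+1}-w_j\|^2\bigr).
\end{equation}
Call step $j$ bad if the left side exceeds $E+\delta\epsilon=(1-3\delta)\epsilon$. Suppose that $D_j\le1$ and step $j$ is bad. The function $ED-\mu D^2/2$ decreases for $D\ge1$, so $D_{j+1}\ge1$ would make the right side of \eqref{eq:fejer} at most $E$. Hence $D_{j+1}<1$, and \eqref{eq:fejer} gives
\[
D_j^2-D_{j+1}^2>\|w_{j+1}-w_j\|^2+2\delta^6 .
\]
Since $D_0\le1$ and $2m\delta^6>1$, the first $m$ steps cannot all be bad. Let $J-1$ be the first step that is not bad. The squared lengths of the earlier steps sum to at most $1$, and step $J-1$ has length at most $2$.
\end{proof}

\paragraph{Estimating the averaged gradient.}
Following \eqref{eq:ideal} requires $v_t(w)$ with an error much smaller than $\epsilon$. Gradients at noisy points are not accurate enough, because \eqref{eq:mse} allows an error of order $\sqrt d\,\tau\asymp\epsilon$. We use Hessians instead, since most of their noise is carried by small eigenvalues.

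For a symmetric matrix $X$ and $b>0$, let $\cS_b(X)$ be obtained by replacing each eigenvalue $\lambda$ with $\operatorname{sign}(\lambda)(|\lambda|-b)_+$. Then $\|X-\cS_b(X)\|\le b$, and
\[
\nu_b(X):=\|\cS_b(X)\|_F=\min\bigl\{\|X-Y\|_F:\ Y=Y^T,\ \|Y\|\le b\bigr\}.
\]
Thus $\nu_b$ is convex, vanishes at $0$, and is $1$-Lipschitz in Frobenius norm. It also satisfies $\nu_{b+b'}(X+X')\le\nu_b(X)+\nu_{b'}(X')$. The following moment bounds are proved in Appendix~\ref{app:hess}.

\begin{lemma}\label{lem:hess}
Let $x\in\B$, $0\le t'<t$ and $X=\nabla^2g_{t-t'}(x+\sqrt{t'}Z)$. Then $\E X=\nabla^2g_t(x)$, and
\[
\E(X-\E X)^2\preceq tI,\qquad
\E\tr(X-\E X)^4\le5dt^2,\qquad
\|\nu_a(X)\|_{L^2}\le2+\frac{8\sqrt d\,t}a .
\]
\end{lemma}

We now define the estimator $\Est(y,c,t)$, whose inputs are two points $y,c$ and a variance $t$. It independently draws
\[
\tilde w\sim\cN(c,tI),\qquad\zeta_1,\zeta_2\sim\cN(0,\sigma^2I).
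\]
For $l=1,\dots,n$, it also draws independent uniform $s_l,\alpha_l\in[0,1]$ and $Z_l\sim\cN(0,I)$, and evaluates
\[
X_l=\nabla^2g\Bigl(\alpha_l\bigl((1-s_l)\tilde w+s_ly\bigr)+\sqrt{(1-\alpha_l^2)\theta_t(s_l)}\,Z_l\Bigr).
\]
It then forms
\[
\hat b=\frac1n\sum_l\nabla g\bigl(\sqrt{\theta_t(s_l)}\,Z_l\bigr),\qquad
\hat A_1=\frac1n\sum_l(1-s_l)X_l,\qquad
\hat A_2=\frac1n\sum_ls_lX_l,
\]
and returns
\begin{equation}\label{eq:est}
\hat v=\hat b+\cS_a(\hat A_1)\zeta_1+\cS_a(\hat A_2)\zeta_2 .
\end{equation}
The next lemma shows that $\hat v$ is accurate under a planted law. Its proof is in Appendix~\ref{app:est}.

\begin{lemma}\label{lem:est}
Let $1\le\kappa\le\delta^{32}\sqrt d$, $t\in\{t_1,t_2\}$ and $w\in\B$. Suppose that \eqref{eq:est} is computed from independent vectors
\[
y\sim\cN(\xs,\tau I),\quad\tilde w\sim\cN(w,tI),\quad\zeta_1\sim\cN(w,\sigma^2I),\quad\zeta_2\sim\cN(\xs,\sigma^2I).
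\]
Then $\|\hat v-v_t(w)\|_{L^2}\le6a$.
\end{lemma}

Algorithm~\ref{alg:sharp} draws the anchor $y$ once and solves \eqref{eq:ideal} by a predictor and a corrector. The predictor has a large variance, so moving its center to $w_{j+1}$ costs little relative entropy. The corrector has a small variance, but the predictor has already placed its center close to $w_{j+1}$. The anchor therefore accounts for almost the whole exponent.

\begin{algorithm2e}[t]
\DontPrintSemicolon
\caption{Anchored proximal Newton method.}
\label{alg:sharp}
\textit{Input:} objective $F$, tolerance $\epsilon$, and $\delta\in(0,1/144]$. Set the parameters by \eqref{eq:par}.\;
Draw $y\sim\cN(0,\tau I)$ and set $\hat w_0=0$.\;
\For{$j=0,\dots,m-1$}{
Predictor: $\bar w_j=T\bigl(\hat w_j,\Est(y,\hat w_j,t_1)\bigr)$.\;
Corrector: $\hat w_{j+1}=T\bigl(\hat w_j,\Est(y,\bar w_j,t_2)\bigr)$.\;
}
\For{$j=1,\dots,m$}{
Run Algorithm~\ref{alg:newton} on $F+\frac\mu2\|\cdot-\hat w_j\|^2$ from $\hat w_j$, with radius $\delta$ and tolerance $\delta\epsilon$.\;
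}
\textit{Output:} among the $m$ returned points, one with the smallest value of $F$.
\end{algorithm2e}

\begin{theorem}[Sharp success probability]\label{thm:sharp}
Suppose that Assumption~\ref{ass} holds, $0<\delta\le1/144$ and $1\le\kappa\le\delta^{32}\sqrt d$. Then Algorithm~\ref{alg:sharp} makes $\cO(\delta^{-16}d^3)$ oracle calls and returns an $\epsilon$-global solution with probability at least
\[
\exp\Bigl(-\frac{1+C\delta}{12}\,\kappa\sqrt d-1\Bigr).
\]
\end{theorem}

\begin{proof}
The number of calls is $\cO(mn)$, which gives the first claim.

Let $J$ be as in Lemma~\ref{lem:ideal}. Let $\PP$ be the law of all draws made up to the computation of $\hat w_J$. Define $\PP^*$ by changing only the following means. The anchor $y$ is centered at $\xs$. In both calls to $\Est$ in iteration $j<J$, the vectors $\tilde w$ and $\zeta_1$ are centered at $w_{j+1}$, and $\zeta_2$ is centered at $\xs$. All these centers are deterministic, so Lemma~\ref{lem:est} applies to each call with $w=w_{j+1}$. The $L^2$ norms below are taken under $\PP^*$.

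First we bound the tracking error $e_j=\|\hat w_j-w_j\|_{L^2}$. We have $e_0=0$. By \eqref{eq:T}, \eqref{eq:ideal} and Minkowski's inequality, $e_{j+1}\le e_j+6a/\mu=e_j+6\delta^{10}$. This step needs no independence between different calls. Since $m\le2\delta^{-6}$,
\begin{equation}\label{eq:track}
e_j\le6j\delta^{10}\le12\delta^4,\qquad j\le J .
\end{equation}
For the predictor we also use \eqref{eq:coarse}, which gives
\begin{equation}\label{eq:pred}
\|\bar w_j-w_{j+1}\|_{L^2}\le e_j+6\delta^{10}+\frac{\epsilon}{\delta\mu}\le13\delta^4,\qquad j<J .
\end{equation}

Next we bound the relative entropy. By the chain rule, each shifted draw contributes its expected squared shift divided by twice its variance. The anchor, the predictors, the correctors and the vectors $\zeta_i$ give, in this order,
\[
2\tau\KL(\PP^*\|\PP)\le1+\delta\sum_{j<J}\bigl(\|w_{j+1}-w_j\|+e_j\bigr)^2+\frac{m(13\delta^4)^2}{\delta}+4m\delta^7\le1+C\delta .
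\]
Here we used Lemma~\ref{lem:ideal}, \eqref{eq:track} and \eqref{eq:pred}.

Let $\cA$ be the event $\|\hat w_J-w_J\|\le\delta^3$. By \eqref{eq:track} and Markov's inequality, $\PP^*(\cA)\ge1-144\delta^2\ge1-\delta$. Since $1/(2\tau)=\kappa\sqrt d/(12(1-5\delta))$, Lemma~\ref{lem:kl} yields
\begin{equation}\label{eq:PA}
\PP(\cA)\ge\exp\Bigl(-\frac{1+C\delta}{12}\,\kappa\sqrt d-1\Bigr).
\end{equation}

Finally, suppose that $\cA$ occurs, and let $G=F+\frac\mu2\|\cdot-\hat w_J\|^2$. Then
\[
\min G\le G(w_J)\le\Fs+(1-3\delta)\epsilon+\delta\epsilon/2\le\Fs+(1-2\delta)\epsilon .
\]
Because $F\ge\Fs$, every minimizer of $G$ lies within $\sqrt{2\epsilon/\mu}\le\delta$ of $\hat w_J$. Theorem~\ref{thm:newton} therefore applies to the $J$th run of Algorithm~\ref{alg:newton}, with $\delta^2\kappa$ in place of $\kappa$. With conditional probability at least $\exp(-142\delta^2\kappa\sqrt d)$, that run returns a point $x$ with
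\[
F(x)\le G(x)\le\min G+\delta\epsilon\le\Fs+\epsilon .
\]
Multiplying this probability by \eqref{eq:PA} proves the theorem.
\end{proof}

Combining the upper and lower bounds gives the complexity of the problem.

\begin{corollary}\label{cor:main}
The following statements hold.
\begin{enumerate}
\item If $\kappa\to\infty$ and $\kappa/\sqrt d\to0$, then $\log\cQ(d,\kappa)=(\frac1{12}+o(1))\kappa\sqrt d$.
\item If $\kappa\ge\sqrt d$, then $\log\cQ(d,\kappa)=\frac d3\log(\kappa/\sqrt d)+\cO(d)$.
\item There is an absolute constant $\kappa_0$ such that $\log\cQ(d,\kappa)=\Theta\bigl(d\log(1+\kappa/\sqrt d)\bigr)$, uniformly over $d\ge1$ and $\kappa\ge\kappa_0$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first statement, fix $\delta$. Both \eqref{eq:low1} and Theorem~\ref{thm:sharp} eventually apply, and $\log d=o(\kappa\sqrt d)$. Restarting Algorithm~\ref{alg:sharp} shows that every limit point of $12\log\cQ/(\kappa\sqrt d)$ lies in $[1-\delta,1+C\delta]$. Now let $\delta\to0$. The second statement combines Theorem~\ref{thm:upper} with \eqref{eq:low2}.

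The upper bound in the third statement is Theorem~\ref{thm:upper}. For the lower bound, let $C_1$ denote the constant $C_\delta$ for $\delta=1/2$, and take $\kappa_0\ge C_0^2C_1^2$. If $\kappa\le\sqrt d/C_1$, use \eqref{eq:low1}. If $\kappa\ge C_0^2\sqrt d$, then \eqref{eq:low2} gives $4\cQ\ge(\kappa/\sqrt d)^{d/6}$. In the remaining range we have $\sqrt d\ge C_1^2$, so \eqref{eq:low1} applies at $\kappa'=\sqrt d/C_1\le\kappa$. Since $\cQ$ is nondecreasing in $\kappa$, this gives $4\cQ\ge e^{d/(24C_1)}$.

In all three cases, $\log(4\cQ)\ge c\,d\log(1+\kappa/\sqrt d)$ for an absolute constant $c>0$. The right side is at least $c\log(1+\kappa_0)$, so enlarging $\kappa_0$ absorbs the factor $4$.
\end{proof}

\begin{remark}
Suppose that \eqref{eq:frob} is stated in the Schatten $p$-norm, with $2\le p<\infty$. Then the exponent is $(\frac1{12}+o(1))\kappa d^{1-1/p}$ for $1\ll\kappa\ll d^{1/p}$. The upper bound follows from $\|X\|_F\le d^{1/2-1/p}\|X\|_p$. For the lower bound, the dimension enters Appendix~\ref{app:cone} only through the norm of the identity matrix, which becomes $d^{1/p}$.
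\end{remark}

\section{Discussion}\label{sec:disc}

The Frobenius condition \eqref{eq:frob} was adopted in \cite{ZXZ} to simplify a variance calculation. It also changes the complexity of global minimization. At a fixed large $\kappa$, the cost falls from $e^{\Theta(d)}$ to $e^{\Theta(\sqrt d)}$, and it stays subexponential exactly as long as $\kappa=o(\sqrt d)$. The upper bounds apply to running time as well. Apart from oracle calls, each run uses polynomially many matrix operations, eigendecompositions, and trust-region or cubic subproblems, which we have treated as exact. We have not optimized the auxiliary constants, and those of Algorithm~\ref{alg:sharp} are far too large for practical use.

The methods evaluate $F$ far outside the ball that contains the minimizer, and this cannot be avoided. In the normalization of Section~\ref{sec:sharp}, let $\phi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,2/3]$ and equal to $1$ on $[1,\infty)$. For $\kappa$ above an absolute constant, $-2\epsilon\phi(u^Tx)$ satisfies Assumption~\ref{ass}. By the proof of Theorem~\ref{thm:lower}, a method whose queries and output have norm at most $D\ge1$ needs at least $\frac14\exp(d/(8D^2))$ calls. An exponent of order $\kappa\sqrt d$ therefore requires $D=\Omega(d^{1/4}/\sqrt\kappa)$. This is the order of $\|z^0\|$ in Algorithm~\ref{alg:newton}.

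Two questions remain open. When $\kappa$ stays bounded, or when $\kappa/\sqrt d$ tends to a positive limit, we have not determined the leading constant of the exponent. We have also charged a full pass over the data for every oracle call. It would be interesting to know how much of this factor $N$ can be saved by the variance-reduced estimators of \cite{ZXZ} while keeping the constant $1/12$.

\appendix

\section{Proof of Lemma~\ref{lem:grad}}\label{app:grad}

\begin{proof}
The function $h$ and its first two derivatives grow at most polynomially, so we may differentiate under the expectation. For $t>0$, Gaussian integration by parts gives
\[
\frac{\partial}{\partial t}h_t(x)=\frac1{2\sqrt t}\,\E\bigl[Z^T\nabla h(x+\sqrt tZ)\bigr]=\frac12\,\E\tr\nabla^2h(x+\sqrt tZ).
\]
Since $|\tr X|\le\sqrt d\,\|X\|_F$, the right side is $\frac12\rho\sqrt d$-Lipschitz in $x$. Integrating in $t$ shows that $h_t-h$ is $\frac12\rho\sqrt d\,t$-Lipschitz, which is \eqref{eq:bias}.

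The Gaussian Poincar\'e inequality \cite[Theorem~3.20]{BLM} states that $\operatorname{Var}\varphi(Z)\le\E\|\nabla\varphi(Z)\|^2$ for every $C^1$ function $\varphi$. Applying it to each coordinate of $\nabla h(x+\sqrt tZ)$, we get
\[
\E\bigl\|\nabla h(x+\sqrt tZ)-\nabla h_t(x)\bigr\|^2\le t\,\E\|\nabla^2h(x+\sqrt tZ)\|_F^2\le2t\|\nabla^2h(x)\|_F^2+2\rho^2dt^2 .
\]
Adding the square of the bias \eqref{eq:bias} gives \eqref{eq:mse}.
\end{proof}

\section{Proof of Lemma~\ref{lem:cone}}\label{app:cone}

\begin{proof}
Put $\gamma=\delta/4$. The open region
\[
\Omega=\{(p_1,p_2):0<p_1<1,\ 0<p_2<p_1^2\}
\]
has area $1/3$. Hence there is a $C^\infty$ function $\omega$ with compact support $S\subset\Omega$ such that $0\le\omega\le3(1+\gamma)$ and $\int\omega=1$. Define
\[
\Psi(p_1,p_2)=\int_{-\infty}^{p_1}\int_{p_2}^\infty\omega(p_1',p_2')\,dp_2'\,dp_1',
\qquad
F_u(x)=-(1+\gamma)\epsilon\,\Psi\bigl(u^Tx,\beta^2\|x\|^2\bigr).
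\]
Then $0\le\Psi\le1$ and $\Psi_{12}=-\omega$, where subscripts denote partial derivatives. All derivatives of $\Psi$ up to order three are bounded in terms of $\delta$ alone.

We have $\beta^2\le1/(6C_\delta)$. For large $C_\delta$, this is less than the minimum of $p_2$ over $S$. Then $\Psi(1,\beta^2)=1$, which proves the first property.

The function $\Psi$ vanishes outside the closed set $S+([0,\infty)\times(-\infty,0])$. On this set, $p_1>0$ and $p_2<\min\{p_1^2,1\}$. This proves the second property. It also shows that $z=\beta x$ satisfies $\|z\|\le1$ on the support of $F_u$.

It remains to check smoothness. The Hessian of $x\mapsto\Psi(u^Tx,\beta^2\|x\|^2)$ is
\[
\Psi_{11}uu^T+2\beta\Psi_{12}(uz^T+zu^T)+4\beta^2\Psi_{22}zz^T+2\beta^2\Psi_2I .
\]
Its spectral norm is bounded in terms of $\delta$. Since $\epsilon\le1/C_\delta$, the third property holds for large $C_\delta$.

Now differentiate this Hessian along a unit vector $e$. The derivatives of $p_1$, $p_2$ and $z$ are $u^Te$, $2\beta z^Te$ and $\beta e$. The first three terms therefore contribute at most $M_\delta$ in Frobenius norm, where $M_\delta$ depends only on $\delta$. The last term contributes
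\[
2\beta^2\bigl|\Psi_{12}u^Te+2\beta\Psi_{22}z^Te\bigr|\,\|I\|_F\le6\beta^2\sqrt d\,(1+\gamma+M_\delta\beta),
\]
after enlarging $M_\delta$. Since $6\beta^2\sqrt d\,\epsilon=1-\delta$, the Hessian of $F_u$ is Lipschitz in Frobenius norm with constant at most
\[
(1+\gamma)\Bigl(\frac{M_\delta}\kappa+(1-\delta)(1+\gamma+M_\delta\beta)\Bigr).
\]
We have $(1+\gamma)^2(1-\delta)\le e^{-\delta/2}<1$, so this constant is at most $1$ when $C_\delta$ is large enough.
\end{proof}

\section{Proof of Lemma~\ref{lem:hess}}\label{app:hess}

\begin{proof}
Let $h=g_{t-t'}$. This function is $C^\infty$ and $1$-Frobenius-smooth. Since $h_{t'}=g_t$, we have $\E X=\nabla^2g_t(x)$. Put $Y=X-\E X$ and $B_i=\partial Y/\partial Z_i$. By the symmetry of third derivatives, every unit vector $u$ satisfies
\[
\sum_i\|B_iu\|^2=t'\sum_{i,j}\Bigl(\sum_k\partial_{ijk}h\,u_k\Bigr)^2=t'\,\bigl\|\partial_u\nabla^2h\bigr\|_F^2\le t,
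\]
where the derivatives are taken at $x+\sqrt{t'}Z$. Thus $\sum_iB_i^2\preceq tI$. The Poincar\'e inequality, applied to the coordinates of $Yu$, gives $\E Y^2\preceq tI$. Applied to the entries of $Y^2$, it gives
\[
\E\tr Y^4\le\|\E Y^2\|_F^2+\E\sum_i\|B_iY+YB_i\|_F^2\le dt^2+4\,\E\tr\Bigl(Y^2\sum_iB_i^2\Bigr)\le5dt^2 .
\]
Since $(|\lambda|-a/2)_+\le\lambda^2/(2a)$, it follows that
\begin{equation}\label{eq:nuY}
\|\nu_{a/2}(Y)\|_{L^2}\le\frac{\sqrt5}2\cdot\frac{\sqrt d\,t}a .
\end{equation}

Next we bound the bias $W=\nabla^2\varphi(x)$, where $\varphi=g_t-g$. The function $\varphi$ is $2$-Frobenius-smooth, and $\|\nabla\varphi\|\le\sqrt d\,t/2$ everywhere by \eqref{eq:bias}. Let $P$ be an orthogonal projection of rank $\ell\ge1$, and let $\eta>0$. Gaussian integration by parts gives
\[
\bigl|\E\tr\bigl(P\nabla^2\varphi(x+\eta PZ)\bigr)\bigr|
=\frac1\eta\bigl|\E\bigl[(PZ)^T\nabla\varphi(x+\eta PZ)\bigr]\bigr|\le\frac{\sqrt{\ell d}\,t}{2\eta}.
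\]
The function $\tr(P\nabla^2\varphi)$ is $2\sqrt\ell$-Lipschitz, so this expectation differs from $\tr(PW)$ by at most $2\eta\ell$. Optimizing over $\eta$ yields
\[
|\tr(PW)|\le2(\sqrt d\,t)^{1/2}\ell^{3/4}.
\]
Fix $\lambda>0$. Apply this bound to the eigenspace of $W$ for eigenvalues above $\lambda$, and then to the one for eigenvalues below $-\lambda$. Each has dimension at most $16dt^2/\lambda^4$. Therefore
\begin{equation}\label{eq:nuW}
\nu_{a/2}(W)^2\le\int_{a/2}^\infty2\Bigl(\lambda-\frac a2\Bigr)\frac{32dt^2}{\lambda^4}\,d\lambda=\frac{128}3\cdot\frac{dt^2}{a^2}.
\end{equation}

Finally, $X=Y+W+\nabla^2g(x)$, and $\|\nabla^2g(x)\|_F\le2$ by \eqref{eq:g}. Hence $\nu_a(X)\le\nu_{a/2}(Y)+\nu_{a/2}(W)+2$. The last claim follows from \eqref{eq:nuY} and \eqref{eq:nuW}, because $\sqrt5/2+\sqrt{128/3}<8$.
\end{proof}

\section{Proof of Lemma~\ref{lem:est}}\label{app:est}

\begin{proof}
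The condition $\kappa\le\delta^{32}\sqrt d$ gives $\sigma^2\le6\delta^{25}\epsilon^2$. Together with \eqref{eq:par} and $\delta\le1/144$, this implies
\begin{equation}\label{eq:small}
\theta_t(s)\le t_1\le\sigma^2\le1,\qquad\sqrt d\,t_1/a\le6\delta^{-6},\qquad104\,\delta^{-6}\sigma\le a\le1 .
\end{equation}
Write $\theta=\theta_t(s)$, $x_s=(1-s)w+s\xs\in\B$ and $\tilde x_s=(1-s)\tilde w+sy$. Then $\tilde x_s\sim\cN(x_s,\theta I)$. Define
\[
X_{s,\alpha}=\nabla^2g_{(1-\alpha^2)\theta}(\alpha\tilde x_s).
\]
Given $(y,\tilde w)$, the means of $\hat b$, $\hat A_1$ and $\hat A_2$ are
\[
b=\int_0^1\nabla g_\theta(0)\,ds,\qquad
A_1=\int_0^1\!\!\int_0^1(1-s)X_{s,\alpha}\,d\alpha\,ds,\qquad
A_2=\int_0^1\!\!\int_0^1sX_{s,\alpha}\,d\alpha\,ds .
\]

For $\alpha<1$, Lemma~\ref{lem:hess} applies to $X_{s,\alpha}$ with $(\alpha x_s,\theta,\alpha^2\theta)$ in place of $(x,t,t')$. In particular, $\E X_{s,\alpha}=\nabla^2g_\theta(\alpha x_s)$. Put $u_1=w$ and $u_2=\xs$. The fundamental theorem of calculus gives
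\begin{equation}\label{eq:decomp}
b+(\E A_1)u_1+(\E A_2)u_2=\int_0^1\Bigl(\nabla g_\theta(0)+\int_0^1\nabla^2g_\theta(\alpha x_s)x_s\,d\alpha\Bigr)ds=v_t(w).
\end{equation}
The same lemma, the convexity of $\nu_a$ and Minkowski's inequality give
\begin{equation}\label{eq:Ai}
\|(A_i-\E A_i)u_i\|_{L^2}\le\sqrt{t_1}\le\sigma,\qquad\|\nu_a(A_i)\|_{L^2}\le2+48\delta^{-6}.
\end{equation}

We next bound the sampling errors. Given $(s_l,\alpha_l)=(s,\alpha)$, the point at which $X_l$ is evaluated has law $\cN(\alpha x_s,\theta I)$. By \eqref{eq:g} and $\theta\le1$,
\[
\E\|X_l\|_F^2\le\E(2+\|Z\|)^2\le10d^2,\qquad
\E\|\nabla g(\sqrt\theta Z)\|^2\le\E\bigl(\|Z\|+\tfrac12\|Z\|^2\bigr)^2\le10d^2 .
\]
The $n$ samples are independent given $(y,\tilde w)$. By the choice of $n$,
\begin{equation}\label{eq:mc}
\E\|\hat b-b\|^2\le a^2,\qquad\E\|\hat A_i-A_i\|_F^2\le a^2 .
\end{equation}

Now decompose
\begin{align*}
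\cS_a(\hat A_i)\zeta_i-(\E A_i)u_i={}&\cS_a(\hat A_i)(\zeta_i-u_i)+\bigl(\cS_a(\hat A_i)-\hat A_i\bigr)u_i\\
&+(\hat A_i-A_i)u_i+(A_i-\E A_i)u_i .
\end{align*}
The vector $\zeta_i-u_i\sim\cN(0,\sigma^2I)$ is independent of $\hat A_i$. By \eqref{eq:Ai} and \eqref{eq:mc}, the first term therefore has $L^2$ norm
\[
\sigma\|\nu_a(\hat A_i)\|_{L^2}\le\sigma(3+48\delta^{-6}).
\]
The other three terms have $L^2$ norms at most $a$, $a$ and $\sigma$. Summing over $i=1,2$ and using \eqref{eq:decomp}, \eqref{eq:mc} and \eqref{eq:small}, we conclude that
\[
\|\hat v-v_t(w)\|_{L^2}\le5a+104\,\delta^{-6}\sigma\le6a . \qedhere
\]
\end{proof}

\end{document}
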